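# Reflexivity and the Kadec–Klee Property Characterize Strong Convergence of Averaging Schemes for Pointwise Equicontinuous Mappings of Asymptotically Quasi-Nonexpansive Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mappings of asymptotically quasi-nonexpansive type with summable errors whose iterates are equicontinuous at each point. One scheme, built from midpoints and powers of the mapping, converges strongly to a fixed point for all of them if and only if the Banach space is reflexive and has the Kadec–Klee property. In every other space all averaging schemes fail. Their fixed point sets are all convex if and only if the space is midpoint locally uniformly rotund. For uniformly Lipschitzian mappings, a topological argument gives both conclusions in a space that has neither the Kadec–Klee property nor midpoint local uniform rotundity. On the other hand, for suitable strictly convex norms arbitrarily close to the Hilbert norm, no deterministic algorithm finds fixed points of all such uniformly Lipschitzian mappings.

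**Keywords:** Asymptotically quasi-nonexpansive type, Strong convergence, Kadec–Klee property, Uniformly L-Lipschitzian, Sperner's lemma

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $X$, and $T:C\to C$ has fixed point set $F(T)$. We call $T$ *asymptotically quasi-nonexpansive* if $F(T)\ne\emptyset$ and, for some $k_n\to1$,

$$\|T^nx-p\|\le k_n\|x-p\|\qquad(x\in C,\ p\in F(T),\ n\ge1).\tag{1}$$

It is of *asymptotically quasi-nonexpansive type* if $F(T)\neq\emptyset$ and, for each $p\in F(T)$,

$$G_n(p):=\sup_{x\in C}\big(\|T^nx-p\|-\|x-p\|\big)\to0.\tag{2}$$

Its *errors are summable* if $\sum_nG_n(p)<\infty$ for each $p\in F(T)$. On a bounded set, (1) with $k_n=1+2^{-n}$ implies this. Some authors include uniform continuity in the definition, but we state continuity assumptions separately. Finally, $T$ is *uniformly $L$-Lipschitzian* if every $T^n$ is $L$-Lipschitz.

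In 1972, Goebel and Kirk introduced asymptotically nonexpansive mappings and showed that their fixed point sets are convex in uniformly convex spaces. Domínguez Benavides and Lorenzo Ramírez (2001) obtained nonexpansive retractions onto these sets under a fixed point hypothesis.

In 2001, Liu studied Ishikawa iteration for mappings satisfying (1) in Banach spaces. Sahu and Jung (2003) and Chang, Kim and Kang (2004) treated (2). In this line of work, strong convergence is obtained under the condition $\liminf_n\operatorname{dist}(x_n,F(T))=0$, or under additional hypotheses, such as compactness, that imply it.

In 2003, Nakajo and Takahashi obtained strong convergence for nonexpansive mappings in Hilbert space from the hybrid scheme

$$\begin{aligned}y_n&=\alpha_nx_n+(1-\alpha_n)Tx_n,\\ C_n&=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\\ Q_n&=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\ x_{n+1}&=P_{C_n\cap Q_n}x_0.\end{aligned}$$

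Kim and Xu (2006) and Qin, Su and Shang (2008) adapted it to asymptotically nonexpansive mappings. Su, Wang and Shang (2008) and Bauschke, Chen and Wang (2014) gave variants that need no demiclosedness. Banach space versions, such as that of Matsushita and Takahashi (2005), replace the norm by another functional and therefore concern other classes of mappings.

In 2007, García-Falset, Llorens-Fuster and Prus characterized the spaces in which continuous mappings satisfying $\|Tx-p\|\le\|x-p\|$ for some point $p$ have fixed points on weakly compact convex sets. Dehici, Atailia and Redjel (2021) gave existence results under an asymptotic form of this inequality. These results are the closest we know to Lemma 3.2 below.

Puturong considered uniformly Lipschitzian mappings of asymptotically quasi-nonexpansive type with summable errors in Hilbert space. That paper proves that $F(T)$ is convex and states strong convergence theorems for two hybrid schemes. Its use of Opial's inequality gives a contradiction only when $L\le1$, and we do not rely on those theorems.

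Our aim is to determine where convexity and unconditional strong convergence hold. For mappings with summable errors and pointwise equicontinuous iterates, we prove the following.

- The fixed point sets are always convex exactly in midpoint locally uniformly rotund spaces (Theorem 3.1).
- An averaging scheme that always converges strongly to a fixed point exists exactly in reflexive spaces with the Kadec–Klee property (Theorems 3.2 and 3.3). No demiclosedness, compactness, smoothness or strict convexity is assumed.

Uniformly Lipschitzian mappings behave differently. A fixed point lemma valid for every $L$ (Lemma 3.1) shows that neither geometric condition is necessary for them (Example 3.1). Nevertheless, reflexivity and strict convexity are not sufficient, even if arbitrary deterministic algorithms are allowed (Theorem 3.4).

## 2. Preliminaries

The space $X$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Together with reflexivity, this is the drop property (Montesinos, 1987). The space is *midpoint locally uniformly rotund* (MLUR) if $\|u\pm y_n\|\to\|u\|$ implies $y_n\to0$.

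We call a set $A$ *$\varepsilon$-thin* if there are $r>0$, an integer $k$ and a family $\mathcal U$ of subsets of $A$ such that:

- each member has diameter at most $\varepsilon$;
- each point lies in at most $k$ members;
- for each $a\in A$, some member contains $\{x\in A:\|x-a\|<r\}$.

Subsets of $\varepsilon$-thin sets are $\varepsilon$-thin, and so are sets of diameter at most $\varepsilon$. We say that $X$ *has thin slices* if, for each $f\in X^*$ of norm one and each $\varepsilon>0$, the set

$$S(f,\delta)=\{x:\|x\|\le1+\delta,\ f(x)\ge1-\delta\}$$

is $\varepsilon$-thin for some $\delta>0$.

**Lemma 2.1** If $\sum_nG_n(p)<\infty$, then $\sup_n nG_n(p)<\infty$.

**Proof** We have $G_n\ge0$ and $G_n\le G_i+G_{n-i}$. Summing over $0<i<n$ gives $(n-1)G_n\le2\sum_iG_i$. ∎

**Lemma 2.2** If $X$ is not reflexive or lacks the Kadec–Klee property, then there are $f\in X^*$ of norm one and a sequence $(v_n)$ without convergent subsequences such that $f(v_n)=1$ and $\|v_n\|\le1+2^{-n}$.

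**Proof** In the first case, James's theorem (1964) gives an $f$ that does not attain its norm. Take a norming sequence for it. In the second case, take $v_n\rightharpoonup v$ with $\|v_n\|\to\|v\|=1$ and $\inf_n\|v_n-v\|>0$, and let $f$ norm $v$. In both cases, divide by $f(v_n)$ and pass to a subsequence. ∎

The next construction is due in essence to Klee (1955).

**Lemma 2.3** Let $(v_n)$ be bounded and have no convergent subsequence. Then there is a fixed point free $\Phi:X\to X$ whose iterates are equicontinuous at each point and satisfy $\Phi^n(X)\subset\operatorname{conv}\{v_i:i\ge n\}$.

**Proof** Let $\|v_n\|\le M$. Some subsequence is $3\theta$-separated, with $\theta>0$. A finite-dimensional subspace is within $\theta$ of only finitely many of its terms. We may therefore assume that $\operatorname{dist}(v_{n+1},V_n)\ge\theta$ for $n\ge0$, where $V_n=\operatorname{span}\{v_1,\dots,v_n\}$.

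Put $g(n+t)=(1-t)v_n+tv_{n+1}$ for $0\le t\le1$. Then $g$ is injective and Lipschitz, and

$$\operatorname{dist}(g(n+t),V_{n-1})\ge\max\{t\theta,\ \theta-2Mt\}\ge\theta^2/(\theta+2M).$$

Thus $g$ is a homeomorphism of $[1,\infty)$ onto a closed set. By Tietze's theorem there is a continuous $s:X\to[1,\infty)$ with $s(g(t))=t$. Put $\Phi x=g(s(x)+1)$. Then $\Phi^nx=g(s(x)+n)$, and all the assertions follow. ∎

Since $\Phi$ is bounded, the maps $(\lambda,v)\mapsto\lambda\Phi^n(v/\lambda)$, taken to be $0$ at $\lambda=0$, are also equicontinuous at each point of $[0,1]\times X$.

**Lemma 2.4** (Lin and Lin, 1985) If $E$ is reflexive, strictly convex and Kadec–Klee, then the reflexive space $L^s([0,1];E)$, $1<s<\infty$, has the Kadec–Klee property.

**Lemma 2.5** (Sperner) Suppose that each vertex $v=(v_0,\dots,v_k)$ of a triangulation of the standard $k$-simplex has a colour $c(v)$ with $v_{c(v)}>0$. Then some simplex of the triangulation carries all $k+1$ colours.

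## 3. Main Results

We begin with the topological lemma. Ramsey arguments were applied to uniform covers, for another purpose, by Rödl (1987).

**Lemma 3.1** Let $T$ be uniformly $L$-Lipschitzian. Let $A_1\supset A_2\supset\cdots$ be weakly compact convex subsets of $C$ with $\bigcap_jA_j=\{z\}$. Assume that:

(a) for each $j$ there is $n_j\ge1$ such that $T^n(A_{j+1})\subset A_j$ for all $n\ge n_j$;

(b) for each $\varepsilon>0$, some $A_j$ is $\varepsilon$-thin.

Then $Tz=z$.

**Proof** Suppose that $Tz\ne z$. Put $m_1=0$ and $m_{i+1}=m_i+n_i$. For $i\ge2$, both $T^{m_i}$ and $T^{m_i+1}$ map $A_i$ into $A_{i-1}$.

*Step 1.* There are $\varepsilon>0$ and $j_0$ such that

$$\|T^{m_i}x-z\|>\varepsilon\qquad(i\ge j_0,\ x\in A_i).\tag{3}$$

Otherwise $T^{m_i}x_i\to z$ along a subsequence, with $x_i\in A_i$. Then $T^{m_i+1}x_i\to Tz$. Hence $Tz\in\bigcap_jA_j$, contrary to our assumption.

*Step 2.* For a finite nonempty $I\subset\{2,3,\dots\}$, let $\Delta_I$ be the simplex of probability vectors on $I$, and put $i=\min I$. We define $\tau_I:\Delta_I\to A_i$ by induction on $|I|$.

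For a singleton, let $\tau_I=z$. Otherwise, on each proper face $\Delta_J$ put

$$\tau_I=T^{\,m_{\min J}-m_i}\tau_J .$$

By induction these prescriptions agree on common faces. Their values lie in $A_i$: either $\min J=i$, or $\tau_J$ takes values in $A_{i+1}$ and the exponent is at least $n_i$. Extend $\tau_I$ to $\Delta_I$ by sending the barycentre to $z$ and interpolating linearly along each segment from the barycentre to the boundary.

By induction, the Lipschitz constant of $\tau_I$ is bounded in terms of $|I|$, $L$ and $\operatorname{diam}A_1$ alone. The same is true of

$$\sigma_I=T^{m_i}\tau_I:\Delta_I\to A_{i-1}.$$

Moreover, $\sigma_I=\sigma_J$ on each face $\Delta_J$.

*Step 3.* Choose $j_1$ such that $A_{j_1}$ is $\varepsilon$-thin, with data $r,k,\mathcal U$. For each $a\in A_{j_1}$, fix a member $U(a)\in\mathcal U$ containing $\{x\in A_{j_1}:\|x-a\|<r\}$.

Consider the sets $I=\{i_0<\dots<i_k\}$ with $i_0>\max\{j_0,j_1\}$, and identify each $\Delta_I$ with the standard $k$-simplex. By Step 2, there is a single triangulation such that every $\sigma_I$ maps each of its simplices to a set of diameter less than $r$. For a vertex $v$, put $U_v(I)=U(\sigma_I(v))$.

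Fix a free ultrafilter on $\mathbb N$. Say that a property holds *almost always* if it holds for ultrafilter-most $i_0$, then for most $i_1$, and so on up to $i_k$. This defines an ultrafilter on the sets $I$.

The function $U_v$ is not almost always constant. Indeed, by (3), each of its values lies in a closed ball that misses $z$. By weak compactness, that ball misses $A_j$ for large $j$. But $U_v(I)$ meets $A_{i_0-1}$.

Let $c(v)$ be the least $c\in\{0,\dots,k\}$ such that $U_v(I)$ almost always equals a function $h(i_0,\dots,i_c)$. We claim that $v_{c(v)}>0$.

Write $c=c(v)$ and suppose that $v_c=0$. Then $\sigma_I(v)$, and hence $U_v(I)$, does not depend on $i_c$. For most $(i_0,\dots,i_{c-1})$, the equality $U_v=h$ holds for most $i_c$ and most subsequent tails $(i_{c+1},\dots,i_k)$. Two such values of $i_c$ have a common tail, and so give the same value of $h$. Thus $U_v$ almost always equals a function of $i_0,\dots,i_{c-1}$. This contradicts minimality if $c>0$, and nonconstancy if $c=0$.

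By Lemma 2.5, some simplex of the triangulation has vertices $v^0,\dots,v^k$ with $c(v^l)=l$. For $l<l'$, the minimality of $c(v^{l'})$ shows that $U_{v^l}(I)\ne U_{v^{l'}}(I)$ almost always. Hence, for some $I$, the $k+1$ sets $U_{v^l}(I)$ are distinct. All of them contain $\sigma_I(v^0)$, which contradicts the choice of $k$. ∎

We shall work under any one of the following hypotheses.

**(H1)** $X$ is reflexive and Kadec–Klee, and the iterates of $T$ are equicontinuous at each point.

**(H2)** $X$ is reflexive, strictly convex and Kadec–Klee, and $T$ has closed graph.

**(H3)** $X$ is reflexive, strictly convex and has thin slices, and $T$ is uniformly Lipschitzian.

**Lemma 3.2** Assume (H1), (H2) or (H3). Let $D_1\supset D_2\supset\cdots$ be nonempty bounded subsets of $C$, each closed under taking midpoints. Suppose that:

(a) for each $j$, $T^n(D_{j+1})\subset D_j$ for all large $n$;

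(b) $\sup_{x\in D_j}\big|\|x-p\|-d\big|\to0$ for some $p\in X$ and $d\ge0$.

Then $T$ has a fixed point in $K=\bigcap_j\overline{D_j}$.

**Proof** The sets $A_j=\overline{D_j}$ are convex and weakly compact. Hence $K$ is a nonempty convex subset of the sphere $\|x-p\|=d$. Every sequence $a_j\in A_j$ has a subsequence converging weakly to a point of $K$. Under the Kadec–Klee property, (b) makes this convergence strong. In that case $K$ is compact and

$$\sup_{x\in A_j}\operatorname{dist}(x,K)\to0.\tag{4}$$

If $T$ is continuous, then (a) also holds for the sets $A_j$.

*Under (H1).* By (a) and (4), $T^n(K)$ approaches $K$ uniformly. Therefore $K'=\bigcup_{n\ge0}T^n(K)$ is compact and $T$-invariant. By the Arzelà–Ascoli theorem, the uniform cluster points of $(T^n|_{K'})$ form a nonempty compact semigroup. Its members commute with $T$ and map $K$ into $K$, and it is stable under composition with $T$.

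Every compact semigroup contains an idempotent, say $R$. Schauder's theorem gives $z\in K$ with $TRz=z$. Then $Rz=TR^2z=z$, and so $Tz=z$.

*Under (H2).* Strict convexity gives $K=\{z\}$. Choose $x_j\in D_{j+1}$ and $n_j$ such that $T^{n_j}x_j$ and $T^{n_j+1}x_j$ lie in $D_j$. By (4), both sequences tend to $z$. Since the graph is closed, $Tz=z$.

*Under (H3).* Again $K=\{z\}$. If $d=0$, then $\operatorname{diam}A_j\to0$. If $d>0$, let $f$ be a norming functional for $z-p$. Every sequence $a_j\in A_j$ converges weakly to $z$. Thus, for each $\delta>0$, we have $A_j\subset p+d\,S(f,\delta)$ for large $j$. In both cases Lemma 3.1 applies. ∎

We can now settle the question of convexity. Part (a) follows the argument of Goebel and Kirk (1972).

**Theorem 3.1**

(a) If $X$ is MLUR and $T$ is of asymptotically quasi-nonexpansive type with closed graph, then $F(T)$ is closed and convex.

(b) The same conclusion holds for mappings of this type under (H3).

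(c) If $X$ is not MLUR, then some $T$ on a bounded $C$ satisfies (1) with $k_n=1+2^{-n}$, has iterates equicontinuous at each point, and has a nonconvex fixed point set.

**Proof** In (a) and (b), $F(T)$ is closed. So it suffices to show that $z=(p+q)/2$ is fixed whenever $p,q\in F(T)$. Put $u=(p-q)/2$.

(a) Let $y_n=T^nz-z$. By (2), $\limsup\|u\pm y_n\|\le\|u\|$. The sum of these two norms is at least $2\|u\|$, so both tend to $\|u\|$. Hence $T^nz\to z$, and $Tz=z$.

(b) Apply Lemma 3.2 to

$$D_j=\{x\in C:\max(\|x-p\|,\|x-q\|)\le\|u\|+1/j\}.$$

Its hypotheses follow from (2) and the triangle inequality. By strict convexity, $\bigcap_jD_j=\{z\}$.

(c) Choose a unit vector $u$ and vectors $y_n$, bounded away from zero, with $\|u\pm y_n\|\to1$. Let $f$ norm $u$. Then $f(y_n)\to0$. Subtracting $f(y_n)u$ and passing to a subsequence, we may assume that

$$f(y_n)=0,\qquad\|u\pm y_n\|\le k_n=1+2^{-n}.$$

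If $(y_n)$ has a cluster point $y$, then $y\neq0$, and we let $\Phi$ be the constant map with value $y$. Otherwise take $\Phi$ from Lemma 2.3. In both cases, each $w\in\Phi^n(X)$ satisfies $f(w)=0$ and $\|u\pm w\|\le k_n$, hence $\|w\|\le2$. Define

$$C=\{tu+v:f(v)=0,\ \|v\|\le2(1-|t|)\},$$

$$T(tu+v)=tu+(1-|t|)\,\Phi\Big(\frac v{1-|t|}\Big),\qquad T(\pm u)=\pm u.$$

The power $T^n$ is given by the same formula with $\Phi^n$, so the iterates are equicontinuous at each point. The fixed points are the points $tu+(1-|t|)y$, $|t|\le1$, in the first case, and only $\pm u$ in the second. In neither case is their midpoint $0$ fixed.

Let $x\in C$ and $p\in F(T)$, and put $t=f(x)$ and $t'=f(p)$. Then

$$T^nx-p=(t-t')u+(|t'|-|t|)w$$

for some $w\in\Phi^n(X)$. By convexity of the norm, $\|T^nx-p\|\le k_n|t-t'|\le k_n\|x-p\|$. ∎

We now describe the scheme. Fix numbers $\gamma_n>0$ with $\gamma_n\to0$. Say that $T$ *has rate* $(\gamma_n)$ if $F(T)\neq\emptyset$ and

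$$\Gamma(p):=\sup_nG_n(p)/\gamma_n<\infty\qquad(p\in F(T)).$$

By Lemma 2.1, every mapping with summable errors has rate $(1/n)$.

A *word* is a formal expression built from the identity by taking midpoints and applying powers of $T$. Its *cost* is defined by

$$\kappa(\mathrm{id})=0,\qquad\kappa(T^nw)=\gamma_n+\kappa(w),\qquad\kappa\Big(\frac{w+w'}2\Big)=\max\{\kappa(w),\kappa(w')\}.$$

Induction on $w$ gives $\kappa(w\circ w')=\kappa(w)+\kappa(w')$ and, for $T$ of rate $(\gamma_n)$,

$$\|w(x)-p\|\le\|x-p\|+\Gamma(p)\kappa(w)\qquad(p\in F(T)).\tag{5}$$

List the words as $w_1,w_2,\dots$. Also list all pairs $(w,c)$, where $w$ is a word and $c>0$ is rational. Given $x_0\in C$, define $x_n$ as follows:

$$\begin{aligned}&x_{n,0}=x_0,\qquad b_{n,0}=1;\\ &\text{for }k=1,\dots,n,\text{ take the first pair }(w,c)\text{ such that, with }y=w(x_{n,k-1}),\\ &\qquad\kappa(w)+2c\le b_{n,k-1},\\ &\qquad\|w_i(y)-y\|\le2^{-k}\ \text{ whenever }i\le n\text{ and }\kappa(w_i)<c,\\ &\text{and put }x_{n,k}=y,\quad b_{n,k}=c;\\ &x_n=x_{n,n}.\end{aligned}\tag{6}$$

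Words of cost zero act as the identity, so $(\mathrm{id},c)$ qualifies for small $c$. Thus each $x_n$ needs only finitely many evaluations of $T$. The constants $\Gamma(p)$ are not used. Choosing the first candidate not yet refuted is the device of the limit lemma in recursion theory (Shoenfield, 1959).

**Theorem 3.2** Assume (H1), (H2) or (H3), and let $T$ have rate $(\gamma_n)$. Then, for every $x_0\in C$, the sequence (6) converges strongly to a fixed point of $T$. In particular, the single scheme with $\gamma_n=1/n$ converges for all such mappings with summable errors.

**Proof** For $x\in C$ and $b>0$, put

$$D(x,b)=\{w(x):\kappa(w)<b\}.$$

This set contains $x$, is closed under midpoints, and is bounded by (5). Say that $(y,c)$ *refines* $(x,b)$ if $c>0$ is rational and $y=w(x)$ with $\kappa(w)+2c\le b$. Refinement is transitive, and it implies

$$D(y,c)\subset D(x,b),\qquad T^nD(y,c)\subset D(x,b)\ \text{ if }\gamma_n\le c.\tag{7}$$

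*Step 1. For every $\varepsilon>0$, each $(x,b)$ has a refinement $(y,c)$ with $D(y,c)$ contained in the closed $\varepsilon$-ball about $y$.*

We use successive near-minimization, as in Brezis and Browder (1976). Fix $p\in F(T)$ and put $(\xi_1,b_1)=(x,b)$. Given $(\xi_j,b_j)$, write $D_j=D(\xi_j,b_j)$ and $d_j=\operatorname{dist}(p,D_j)$. Choose a refinement $(\xi_{j+1},b_{j+1})$ with

$$\|\xi_{j+1}-p\|\le d_j+1/j,\qquad b_{j+1}\le1/j.$$

The numbers $d_j$ increase to a finite limit. By (5) and (7),

$$d_j\le\|v-p\|\le d_j+(1+\Gamma(p))/j\qquad(v\in D_{j+1}).$$

Lemma 3.2 therefore gives a fixed point $q\in\overline{D(x,b)}$.

Choose a refinement $(y,c)$ of $(x,b)$ with $\|y-q\|\le\varepsilon/3$ and $\Gamma(q)c\le\varepsilon/3$. Applying (5) at $q$ gives

$$\|v-y\|\le2\|y-q\|+\Gamma(q)c\le\varepsilon\qquad(v\in D(y,c)).$$

*Step 2. For each $k$, the pair $(x_{n,k},b_{n,k})$ is eventually independent of $n$.*

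This is clear for $k=0$. Suppose that it holds at level $k-1$, with final value $(y_{k-1},c_{k-1})$. By Step 1, there is a first pair $(w,c)$ with $\kappa(w)+2c\le c_{k-1}$ such that $D(w(y_{k-1}),c)$ lies within $2^{-k}$ of $w(y_{k-1})$.

This pair passes the test in (6) for every $n$. Each of the finitely many earlier pairs fails for all large $n$. Hence $(w,c)$ is eventually always chosen. Denote the final value by $(y_k,c_k)$.

*Step 3.* For fixed $k$ and all large $n$, (7) gives $x_n\in D(y_k,c_k)$, so $\|x_n-y_k\|\le2^{-k}$. Hence $x_n$ converges to some $z\in C$, and $y_k\to z$.

Choose $m_k$ with $\gamma_{m_k},\gamma_{m_k+1}<c_k$. Then $T^{m_k}y_k$ and $T^{m_k+1}y_k$ both lie within $2^{-k}$ of $y_k$, so both tend to $z$. The graph of $T$ is closed under each hypothesis. Therefore $Tz=z$. ∎

Let $W(x_0)$ be the smallest closed convex $T$-invariant set containing $x_0$. By an *averaging scheme* we mean any procedure whose iterates remain in $W(x_0)$. This includes (6). It also includes the Mann, Ishikawa and Noor processes, and Halpern's process with anchor $x_0$, for any choice of weights and powers of $T$. Hybrid methods are not averaging schemes in general.

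**Theorem 3.3** Let $\mathcal T$ be the class of mappings of asymptotically quasi-nonexpansive type, on bounded closed convex subsets of $X$, that have summable errors and iterates equicontinuous at each point. The following are equivalent.

(i) $X$ is reflexive and has the Kadec–Klee property.

(ii) For all $T\in\mathcal T$ and all $x_0$, scheme (6) with $\gamma_n=1/n$ converges strongly to a fixed point.

(iii) For all $T\in\mathcal T$ and all $x_0$, some averaging scheme has a fixed point as a weak cluster point.

If $X=L^s([0,1];E)$ for a Banach space $E$ and $1<s<\infty$, the equivalence remains true when $\mathcal T$ is restricted to mappings whose iterates are Hölder continuous of order $1/s$ with a common constant.

**Proof** Theorem 3.2 gives (i)⇒(ii), and (ii)⇒(iii) is immediate.

Suppose that (i) fails. Lemmas 2.2 and 2.3 give a functional $f$ of norm one and a fixed point free map $\Phi$ with

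$$f(\Phi x)=1,\qquad\|\Phi^nx\|\le1+2^{-n}\qquad(x\in X).\tag{8}$$

Define

$$C=\{x:\|x\|\le2f(x)\le2\},\qquad Tx=f(x)\,\Phi\big(x/f(x)\big),\qquad T0=0.\tag{9}$$

Then $f(Tx)=f(x)$ and $T^nx=f(x)\Phi^n(x/f(x))$. Consequently $F(T)=\{0\}$ and $\|T^nx\|\le(1+2^{-n})\|x\|$. The iterates are equicontinuous at each point, so $T\in\mathcal T$.

The set $\{x\in C:f(x)=1\}$ is nonempty, closed, convex and invariant, and it misses $0$. Thus (iii) fails for every $x_0$ in this set.

Now let $X=L^s([0,1];E)$ fail (i). We replace $\Phi$ by a randomized map, in the spirit of Alspach (1981). By Lemma 2.4, $E$ fails reflexivity, the Kadec–Klee property or strict convexity. Hence there are $\ell\in E^*$ of norm one and $\theta$-separated points $v_i$ with $\ell(v_i)=1$, of one of two kinds:

- $i\in\mathbb N$ and $\|v_i\|\le1+2^{-i}$; in this case put $\pi(i)=i+1$;
- $i\in\{1,2\}$ and $\|v_i\|=1$; in this case let $\pi$ interchange $1$ and $2$.

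Put $\phi_i(e)=(1-2\|e-v_i\|/\theta)_+$ for $e\in E$. At most one of these numbers is nonzero. For $t\in[0,1)$, let $\iota(e,t)=i$ if $t<\phi_i(e)$, and let $\iota(e,t)=1$ if there is no such $i$. Then $\iota(v_i,t)=i$. Moreover, the set of $t$ with $\iota(e,t)\ne\iota(e',t)$ has measure at most

$$\sum_i|\phi_i(e)-\phi_i(e')|\le4\|e-e'\|/\theta.$$

Identify $X$ with $L^s(\Omega;E)$, where $\Omega=[0,1)^{\mathbb N}$, and let $R$ be the left shift on $\Omega$. Define

$$(\Phi g)(\omega)=v_{\pi(\iota(g(R\omega),\,\omega_1))},\qquad\text{so that}\qquad(\Phi^ng)(\omega)=v_{\pi^n(\iota(g(R^n\omega),\,\omega_n))}.$$

Then (8) holds with $f(g)=\int\ell(g)$. Since $\omega_n$ is independent of $R^n\omega$,

$$\|\Phi^ng-\Phi^nh\|\le M\|g-h\|^{1/s},\qquad M=3(4/\theta)^{1/s}.$$

A fixed point of $\Phi$ would have the form $v_{j(\omega)}$ with $j=\pi\circ j\circ R$ almost everywhere. For points of the first kind, this gives $j>n$ for every $n$. For the second kind, ergodicity of $R^2$ makes $j$ constant. Both are impossible.

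Define $T$ by (9). If $\lambda=f(g)\ge f(h)>0$, then $\|g/f(g)-h/f(h)\|\le3\|g-h\|/\lambda$. Hence

$$\|T^ng-T^nh\|\le2\|g-h\|+M\lambda^{1-1/s}(3\|g-h\|)^{1/s}.$$

The first term alone suffices when $h=0$. Since $C$ is bounded, the iterates are uniformly Hölder, and (iii) fails as before. ∎

The next example shows that uniformly Lipschitzian mappings do not obey the same characterizations. The truncation in it is of the kind used by Tsukamoto (2008) to estimate widths of $\ell^p$-balls.

**Example 3.1** *There is a strictly convex equivalent norm on $\ell^2$ that has thin slices but is neither MLUR nor Kadec–Klee.*

Let $|\cdot|$ be the Hilbert norm, $B$ its closed unit ball, and $B_1$ the closed unit ball of $\ell^1$. Put

$$K=\Big\{x:|x_0|\le1,\ \sum_{i\ge1}|x_i|\le1\Big\}\subset2B_1.$$

Let $N$ be the gauge of the weakly compact set $\operatorname{conv}(B\cup K)$, and let $\Lambda e_i=2^{-i}e_i$. The norm

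$$\|x\|=N(x)+|\Lambda x|$$

is strictly convex. Since $\|e_0\pm e_n\|\to2=\|e_0\|$, it is neither MLUR nor Kadec–Klee.

Let $f$ have norm one, and let $z$ be the unit vector with $f(z)=1$. Any sequence $x_j\in S(f,1/j)$ converges weakly to $z$. Since $\Lambda$ is compact, $N(x_j)\to\nu:=N(z)\in(0,1)$. Write

$$x_j/N(x_j)=\lambda_jb_j+(1-\lambda_j)a_j,\qquad\lambda_j\in[0,1],\ b_j\in B,\ a_j\in K.$$

Pass to a subsequence with $\lambda_j\to\lambda$, $b_j\rightharpoonup b$ and $a_j\rightharpoonup a$. If $\lambda>0$, then $N(\lambda b+(1-\lambda)a)=1$ forces $|b|=1$, so $b_j\to b$. Whether or not $\lambda>0$, it follows that

$$x_j-z-\nu(1-\lambda)(a_j-a)\to0.$$

Therefore, for every $\delta\in(0,1)$, some slice $S(f,\delta')$ lies in $z+A$, where $A=4B_1+\delta B$.

It remains to cover $A$. For $\theta>0$, put $(hx)_i=\operatorname{sign}(x_i)(|x_i|-\theta)_+$. Both $h$ and $I-h$ are nonexpansive for $|\cdot|$. For $x\in A$, the vector $hx$ has at most $m=\lceil25/\theta^2\rceil$ nonzero coordinates, and $|x-hx|\le\delta+2\sqrt\theta$. For $\rho>0$ and each integer sequence $w$, let

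$$U_w=\{x\in A:|(hx)_i-\rho w_i|<\rho\ \text{for all }i\}.$$

A zero coordinate of $hx$ forces $w_i=0$, so each point lies in at most $2^m$ of these sets. Each open ball of $A$ of radius $\rho/2$ lies in one of them. Their diameters are at most $2\delta+4\sqrt\theta+2\rho\sqrt{2m}$. Choosing $\delta$, $\theta$ and then $\rho$ small proves that the slices are thin.

In this space, convexity of $F(T)$ and convergence of (6) hold for all uniformly Lipschitzian mappings of asymptotically quasi-nonexpansive type with summable errors. By Theorems 3.1(c) and 3.3, both fail for the larger class $\mathcal T$.

Finally, we show that some condition beyond strict convexity is needed even for uniformly Lipschitzian mappings. A *deterministic algorithm* does the following at step $n$: it evaluates a power of $T$ at a point of $C$ and then outputs some $x_n\in X$. Its choices may be arbitrary functions of the values seen so far. Since outputs may be repeated, this covers methods using finitely many evaluations per step, including hybrid methods.

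**Theorem 3.4** For $0<\eta\le1/10$, there are a strictly convex norm on $\ell^2\times\ell^2$, lying between the Hilbert norm and $1+2\eta$ times that norm, and a bounded closed convex set $C$ with the following property. For every deterministic algorithm, there is a uniformly $8$-Lipschitzian $T:C\to C$, satisfying (1) with $k_n=1+2^{-n}$, for which the outputs do not converge even weakly to a fixed point.

**Proof** Index the basis of $\ell^2$ from $1$. Let $\Lambda e_i=2^{-i}e_i$, let $S$ be the right shift, and put $C=B\times B$. Define

$$\|(x,y)\|=\max\Big\{(1+\eta)|x|,\sqrt{|x|^2+|y|^2}\Big\}+\eta\sqrt{|x|^2+|\Lambda y|^2}.$$

This norm is strictly convex and satisfies the stated bounds.

We use a scaled form of the map of Goebel, Kirk and Thele (1974). Put $\Psi(0,y)=0$ and, for $\rho>0$,

$$\Psi(\rho,y)=\rho\,v/|v|,\qquad v=(\rho-|y|)_+e_1+Sy.$$

We have $|v|\ge\rho/\sqrt2$ and $\big|v/|v|-v'/|v'|\big|\le2|v-v'|/|v|$. Hence

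$$|\Psi(\rho,y)-\Psi(\rho',y')|\le4|\rho-\rho'|+6|y-y'|.$$

Also $|\Psi(\rho,y)|=\rho$, and $\Psi(\rho,y)=Sy$ when $|y|=\rho$.

For a $1$-Lipschitz function $r:B\to[0,1]$, define $T_r(x,y)=(x,\Psi(\eta r(x),y))$. Then

$$T_r^n(x,y)=\big(x,S^{n-1}\Psi(\eta r(x),y)\big).$$

Thus $T_r$ is uniformly $8$-Lipschitzian, since $(1+2\eta)\sqrt{(1+4\eta)^2+36}<8$. Its fixed point set is $r^{-1}(0)\times\{0\}$. If $r(a)=0$, then $r(x)\le|x-a|$, and

$$\|T_r^n(x,y)-(a,0)\|\le(1+2\eta+2^{-n}\eta^2)|x-a|\le(1+2^{-n})\|(x,y)-(a,0)\|.$$

So (1) holds whenever $r$ has a zero.

Put $t_k=10^{-k}$. We build two chains of centres. They start at $c_1^\pm=\pm e_1/2$ and are extended by steps

$$c_{k+1}^\pm=c_k^\pm+\tfrac12t_ke_m,\qquad m\ge2.$$

The closed ball of radius $2t_{k+1}$ about $c^\pm_{k+1}$ lies in the open ball of radius $t_k$ about $c_k^\pm$. Different choices of $m$ give disjoint balls. Given two such chains, finite or infinite, put

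$$r(x)=\frac19-\sum_{\pm,\,k}\min\big\{t_k,\ (2t_k-|x-c_k^\pm|)_+\big\}.$$

The summands vary on disjoint closed annuli, so $r$ is $1$-Lipschitz. Since $\sum_kt_k=1/9$, we have $0\le r\le1/9$. The zeros of $r$ are exactly the limits of the infinite chains. These have first coordinate $1/2$ for the $+$ chain and $-1/2$ for the $-$ chain.

Run the algorithm, answering each evaluation with the current finite chains. After step $n$, extend the $+$ chain if the first coordinate of $x_n$ is at most $0$, and the $-$ chain otherwise. Choose $m$ so that the new ball avoids the first components of all points evaluated so far. No earlier answer then changes, so this is the run of the algorithm on the final mapping $T_r$.

At least one chain is infinite, so $T_r$ has a fixed point. If the $+$ chain is infinite, the first coordinate of $x_n$ is at most $0$ infinitely often. Hence $x_n$ does not converge weakly to the fixed point of that chain. The $-$ chain is excluded in the same way. ∎

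**Remark** Scheme (6) is an exhaustive search. We claim no rate of convergence for it, and its limit need not be the fixed point nearest to $x_0$. Outside the spaces $L^s([0,1];E)$, the counterexamples in Theorem 3.3 are not claimed to be uniformly continuous, and the same applies to Theorem 3.1(c). For uniformly Lipschitzian mappings, (H1) and (H3) are sufficient for convergence, and Theorem 3.4 shows that reflexivity and strict convexity are not. The exact class of spaces for these mappings remains open.

## References

Alspach, D. E. (1981). A fixed point free nonexpansive map. *Proc. Amer. Math. Soc.*, 82, 423–424.

Bauschke, H. H., Chen, J., & Wang, X. (2014). A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. *J. Nonlinear Convex Anal.*, 15. arXiv:1211.1639.

Brezis, H., & Browder, F. E. (1976). A general principle on ordered sets in nonlinear functional analysis. *Adv. Math.*, 21, 355–364.

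Chang, S. S., Kim, J. K., & Kang, S. M. (2004). Approximating fixed points of asymptotically quasi-nonexpansive type mappings by the Ishikawa iterative sequences with mixed errors. *Dynam. Systems Appl.*, 13, 179–186.

Dehici, A., Atailia, S., & Redjel, N. (2021). Fixed points of asymptotically nonexpansive mappings with center 0 and applications. arXiv:2103.10727.

Domínguez Benavides, T., & Lorenzo Ramírez, P. (2001). Structure of the fixed point set and common fixed points of asymptotically nonexpansive mappings. *Proc. Amer. Math. Soc.*, 129, 3549–3557.

García-Falset, J., Llorens-Fuster, E., & Prus, S. (2007). The fixed point property for mappings admitting a center. *Nonlinear Anal.*, 66, 1257–1274.

Goebel, K., & Kirk, W. A. (1972). A fixed point theorem for asymptotically nonexpansive mappings. *Proc. Amer. Math. Soc.*, 35, 171–174.

Goebel, K., Kirk, W. A., & Thele, R. L. (1974). Uniformly Lipschitzian families of transformations in Banach spaces. *Canad. J. Math.*, 26, 1245–1256.

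James, R. C. (1964). Characterizations of reflexivity. *Studia Math.*, 23, 205–216.

Kim, T. H., & Xu, H. K. (2006). Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups. *Nonlinear Anal.*, 64, 1140–1152.

Klee, V. L. (1955). Some topological properties of convex sets. *Trans. Amer. Math. Soc.*, 78, 30–45.

Lin, B.-L., & Lin, P.-K. (1985). Property (H) in Lebesgue–Bochner function spaces. *Proc. Amer. Math. Soc.*, 95, 581–584.

Liu, Q. (2001). Iterative sequences for asymptotically quasi-nonexpansive mappings. *J. Math. Anal. Appl.*, 259, 1–7.

Matsushita, S., & Takahashi, W. (2005). A strong convergence theorem for relatively nonexpansive mappings in a Banach space. *J. Approx. Theory*, 134, 257–266.

Montesinos, V. (1987). Drop property equals reflexivity. *Studia Math.*, 87, 93–100.

Nakajo, K., & Takahashi, W. (2003). Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. *J. Math. Anal. Appl.*, 279, 372–379.

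Puturong, N. Strong convergence theorem according to hybrid methods for mapping asymptotically quasi-nonexpansive types. *Journal of Mathematics Research*.

Qin, X., Su, Y., & Shang, M. (2008). Strong convergence theorems for asymptotically nonexpansive mappings by hybrid methods. *Kyungpook Math. J.*, 48.

Rödl, V. (1987). Small spaces with large point character. *European J. Combin.*, 8, 55–58.

Sahu, D. R., & Jung, J. S. (2003). Fixed-point iteration processes for non-Lipschitzian mappings of asymptotically quasi-nonexpansive type. *Int. J. Math. Math. Sci.*, 2003, 2075–2081.

Shoenfield, J. R. (1959). On degrees of unsolvability. *Ann. of Math.*, 69, 644–653.

Su, Y., Wang, D., & Shang, M. (2008). Strong convergence of monotone hybrid algorithm for hemi-relatively nonexpansive mappings. *Fixed Point Theory Appl.*, 2008, Article ID 284613.

Tsukamoto, M. (2008). Macroscopic dimension of the $\ell^p$-ball with respect to the $\ell^q$-norm. *J. Math. Kyoto Univ.*, 48, 445–454.
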